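# The progressive barrier as a path-following method for derivative-free nonlinear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The progressive barrier of Audet and Dennis maintains an infeasible incumbent whose limits are known to be stationary for the constraint violation. We ask which path this incumbent takes, and how good it is when it arrives. We study the iterations that precede the first mesh refinement or the first feasible point. The poll directions form a fixed finite set, there is no search or coarsening, and the poll is never interrupted at a merely improving point.

For smooth problems with a regular quadratic penalty path, we give a cone condition that relates the directions to the tangent of the path. Under this condition, an incumbent started near the path locks onto it. It reaches a point whose violation and objective error are $O(\Delta\log(1/\Delta))$, where $\Delta$ is the mesh size, even with nonlinear equalities. When the only active constraint is one inequality, the first feasible point is optimal to within $O(\Delta)$. Apart from boundary cases, the condition is also necessary for following the path. For smooth convex problems with a nondegenerate solution, any starting point whose objective value is below the optimal value will do, provided the fixed set of directions is fine enough.

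**Keywords:** Mesh adaptive direct search, progressive barrier, penalty path, equality constraints, cosine measure.

## 1 Introduction

In [5], Audet and Dennis equipped the MADS algorithm [4] with a progressive barrier for problems of the form

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n: c_j(x)\le 0\ (j\in J),\ c_j(x)=0\ (j\in E)\}.\tag{1}$$

Here an equality stands for two opposite inequalities. The algorithm polls around the best infeasible point whose violation $h$ lies under a threshold. When it finds no dominating point, it lowers the threshold to the next smaller value of $h$ that it has seen.

Two observations in [5] are not explained by the analysis given there. The first feasible point is usually much better than that of a two-phase method, and the infeasible points carry sensitivity information. Both concern the values of $f$ at infeasible incumbents, whereas the theory gives stationarity of their limits for $h$. As far as we know, the same gap remains for the stochastic [8], multiobjective [7] and mesh-free [3] versions. The trade-off between $f$ and a constraint is explored computationally in [6]. A recent MADS method for equalities [2] uses a penalty-barrier function instead.

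We ask what path the infeasible incumbent follows. The natural candidate is the curve of best objective value for a given violation, which is the exterior penalty path of Fiacco and McCormick [10]. The algorithm has no penalty parameter and only compares function values. Nevertheless, for the instance specified in Section 2.2, we prove the following.

- For a smooth problem with a regular path, the incumbent locks onto the path from nearby starting points if the tangent of the path is interior to the cone generated by the poll directions that decrease $h$. The final error tends to zero with the mesh size, although the directions stay fixed and finite in number.
- If the tangent leaves the corresponding closed cone, the incumbent leaves the path, however fine the mesh.
- With one active constraint and a positive definite Lagrangian Hessian of condition number at most $\chi$, the condition holds when the cosine measure of the directions exceeds $\sqrt{\chi/(1+\chi)}$. This threshold is sharp in the plane.
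- For smooth convex problems with a nondegenerate solution and fine enough directions, the starting point only needs an objective value below the optimal one.

The closest results that we know come from statistics. Forward stagewise regression follows the lasso path when that path is monotone in each coordinate [9, 13, 16]. Related greedy rules appear in marginal analysis [11], generalized path seeking [12] and general stagewise methods [17]. For coordinate directions, our cone condition is a monotonicity condition of this type. Those methods choose their steps from derivatives or ratios of increments, and follow a single chain of points. The progressive barrier uses dominance, and its incumbent jumps among stored points. The comparison principle of Section 3.1 shows that these jumps do no harm.

Section 2 describes the iterations under study and lists the assumptions. Section 3 contains the analysis, and Section 4 gives examples, including two test problems of [5].

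## 2 The first sweep of the progressive barrier

### 2.1 The violation and the trade-off path

Let $r_j=\max(c_j,0)$ for $j\in J$ and $r_j=c_j$ for $j\in E$. The violation function of [5] is $h=|r|^2$, where $|\cdot|$ is the Euclidean norm. We work with $g=|r|$, which orders points in the same way, and we write $u=r/g$ at infeasible points. The following assumption is in force throughout.

**B1:** The functions $f$ and $c_j$ are locally Lipschitz, $\Omega\ne\emptyset$, and every set $\{g\le t,\ f\le\alpha\}$ is bounded.

The *trade-off curve* and the *excess* are

$$v(t)=\min\{f(x):g(x)\le t\},\qquad e(x)=f(x)-v(g(x))\ge0.\tag{2}$$

The optimal value of (1) is $f^*=v(0)$. The sharper results need a regular path on an interval $[0,T]$.

**B2:** The functions $f$ and $c_j$ are $C^2$. For each $t\in[0,T]$, the minimum in (2) is attained at a unique point $\xi(t)$. There are an index set $\mathcal A\supseteq E$, with $C=(c_j)_{j\in\mathcal A}$, and a continuous curve $(\xi(t),\omega(t),\Lambda(t))$ of zeros of

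$$\Phi_t(x,\omega,\Lambda)=\big(\nabla f(x)+\Lambda C'(x)^T\omega,\ \ C(x)-t\omega,\ \ |\omega|^2-1\big)$$

along which the Jacobian of $\Phi_t$ is nonsingular. Moreover, $\Lambda(t)>0$, $\omega_j(t)>0$ for $j\in\mathcal A\cap J$, and $c_j(\xi(t))<0$ for $j\notin\mathcal A$. The Hessian $H(t)$ of $f+\Lambda(t)\,\omega(t)\cdot C$ at $\xi(t)$ is, for $t=0$, positive definite on $\ker C'(\xi(0))$.

Lemma 3.3 shows that B2 holds for small $T$ under the standard nondegeneracy conditions. The solution of (1) is $x^*=\xi(0)$, with multiplier vector $\lambda^*=\Lambda(0)\omega(0)$. We extend $\omega$ by zeros outside $\mathcal A$.

The curve in B2 is $C^1$ by the implicit function theorem. Define its tangent $\tau=\xi'$ and the normal $\nu=C'(\xi)^T\omega$, which equals $\nabla g(\xi(t))$ for $t>0$. Differentiating $\Phi_t=0$ gives

$$H\tau=-C'(\xi)^T(\Lambda\omega)',\qquad C'(\xi)\tau=\omega+t\omega',\qquad \nu\cdot\tau=1,\qquad v'=-\Lambda.\tag{3}$$

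### 2.2 Description of the sweep

Let $D$ be a finite positive spanning set of nonzero vectors in a lattice, and let $\bar d=\max_{d\in D}|d|$. Let $\beta=\beta(D)<\pi/2$ be the smallest angle such that every nonzero vector is within angle $\beta$ of some $d\in D$. Thus $\cos\beta$ is the cosine measure [15].

The set $V_k$ contains the points evaluated before iteration $k$. The initial set $V_0$ is finite, contains only infeasible points, and has at least one point with $h\le h_0^{\max}$. Until a feasible point appears, the rules of [5] read as follows.

- **Incumbent.** The point $x_k$ minimizes $f$ over $\{x\in V_k:h(x)\le h_k^{\max}\}$, with ties broken in favor of smaller $h$. We write $t_k=g(x_k)$.
- **Poll.** The points $x_k+\Delta d$, $d\in D$, are evaluated in any order.
- **Dominating iteration.** Some poll point is no worse than $x_k$ in both $f$ and $h$, and better in one of them. Then $h^{\max}_{k+1}=h(x_k)$.
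- **Improving iteration.** The iteration is not dominating, but some $y\in V_{k+1}$ has $h(y)<h(x_k)$. Then $h^{\max}_{k+1}$ is the largest such value $h(y)$.
- **Unsuccessful iteration.** Neither case occurs.

We make three choices among the options of [5], in addition to fixing $D$. The search step is empty. Dominating iterations do not coarsen the mesh. The poll may stop at a dominating or feasible point, but is otherwise completed.

**Definition 2.1.** The *sweep* consists of the iterations up to and including the first one that is unsuccessful or finds a feasible point.

The mesh size $\Delta$ is constant during the sweep, and any MADS rule may be used afterwards. Every iteration before the last one strictly decreases $(t_k,f(x_k))$ in the lexicographic order. All trial points lie in finitely many translates of a lattice. Hence *a sweep whose incumbents are bounded is finite*. Since $V_0$ is arbitrary, our results may be applied with any iteration of a sweep regarded as iteration $0$.

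### 2.3 A cone condition on the poll directions

The barrier never rises, so the incumbent can only advance along directions that do not increase $h$. This suggests the last assumption.

**B3:** For every $t\in[0,T]$, the vector $-\tau(t)$ is interior to $\mathcal K(t)=\operatorname{cone}\{d\in D:\nu(t)\cdot d<0\}$.

The condition does not require any direction to be tangent to the constraints.

## 3 Convergence analysis

We first prove a comparison principle in the plane of the values $(g,f)$. Sections 3.2 to 3.4 apply it to convex problems and to smooth problems. Section 3.5 examines what happens when B3 fails.

### 3.1 A comparison principle

If a poll can always advance while staying under a decreasing curve, then the incumbents stay under that curve, up to a shift of one step.

**Theorem 3.1.** *Let $a\ge0$ and $\delta>0$, let $\psi:\mathbb R\to\mathbb R$ be nonincreasing, and put*

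$$S=\{x:0<g(x)\le t_0,\ f(x)\le\psi(g(x))\}.$$

*Suppose that $x_0\in S$. Suppose also that every $x\in S$ with $g(x)>a$ has a poll point $y=x+\Delta d$ which is either feasible, or lies in $S$ and satisfies $g(x)-\delta\le g(y)<g(x)$.*

*Then the sweep has an iteration $k$ at which $t_k\le a$ or a feasible point is found. If $K$ is the first one, then*

$$f(x_k)\le\psi(t_{k-1}-\delta)\le\psi(a-\delta)\qquad(1\le k\le K).\tag{4}$$

*Proof.* We maintain the property that $V_k\cap S$ contains a point $z$ with $t_k-\delta\le g(z)\le t_k$. It holds for $k=0$ with $z=x_0$.

Suppose that it holds at iteration $k$, that $t_k>a$, and that this iteration finds no feasible point. We claim that the iteration is not unsuccessful, and that some $y\in V_{k+1}\cap S$ satisfies $g(y)\ge t_k-\delta$ and $h(y)\le h_{k+1}^{\max}$. There are three cases.

- If the iteration is dominating, take $y=z$.
- If it is not dominating and $g(z)<t_k$, then it is improving. The new barrier is the largest stored value below $h(x_k)$, so $y=z$ works again.
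- If it is not dominating and $g(z)=t_k$, then $f(x_k)\le f(z)$, and so $x_k\in S$. The poll is complete, so it evaluates the point $y$ given by the hypothesis. The iteration is improving, and $h(y)\le h_{k+1}^{\max}$.

By the definition of the incumbent,

$$f(x_{k+1})\le f(y)\le\psi(g(y))\le\psi(t_k-\delta).$$

If $g(y)\le t_{k+1}$, the property holds at iteration $k+1$ with $z=y$, because $t_{k+1}\le t_k$. Otherwise $f(x_{k+1})\le\psi(g(y))\le\psi(t_{k+1})$, and it holds with $z=x_{k+1}$.

The incumbents produced in this way are bounded by B1. The induction therefore stops after finitely many iterations, and it can only stop in one of the two ways stated. ∎

### 3.2 Convex problems: results without smoothness

Call (1) *convex* if $f$ and the inequality constraints are convex and the equalities are affine. Then $g$ is convex. Let $R$ be the diameter of $Q=\{g\le t_0,\ f\le f^*+1\}$. Let $L\ge1$ be a Lipschitz constant for $f$ and $g$ on the points within distance $1$ of $Q$.

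**Theorem 3.2.** *Suppose that (1) is convex, $LR\sin\beta\le1$ and $\Delta\bar d\le1$. For every $t\ge0$ with $v(t)\ge f(x_0)$, the sweep has an incumbent $x$ with*

$$g(x)\le t+LR\sin\beta+L\Delta\bar d,\qquad f(x)\le v(t)+LR\sin\beta.$$

*Proof.* If $t\ge t_0$, take $x=x_0$. Otherwise let $z\in Q$ attain $v(t)$. Apply Theorem 3.1 with

$$\psi\equiv v(t)+LR\sin\beta,\qquad \delta=L\Delta\bar d,\qquad a=t+LR\sin\beta+\delta.$$

Let $x\in S\subseteq Q$ have $g(x)>a$, and choose $d$ within angle $\beta$ of $z-x$. The ray from $x$ along $d$ contains a point $z'$ with $|z'-z|\le R\sin\beta$. Hence $f(z')\le\psi$ and $g(z')\le a-\delta<g(x)-\delta$.

It follows that $|z'-x|>\Delta\bar d$, so $y=x+\Delta d$ lies between $x$ and $z'$. Convexity gives $f(y)\le\psi$ and $g(y)<g(x)$. The Lipschitz bound gives $g(y)\ge g(x)-\delta>0$.

Theorem 3.1 applies, and $x_K\in Q$. If $t_K>a$, the same Lipschitz bound would exclude feasible poll points. Thus $t_K\le a$. ∎

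The error in Theorem 3.2 depends on the spacing of the directions. For smooth problems, this dependence disappears once B3 holds.

### 3.3 The geometry of a regular path

Call $x^*$ a *nondegenerate solution* if it is the unique solution of (1), the data are $C^2$, $\nabla f(x^*)\ne0$, and $x^*$ satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. The next lemma is a form of the classical existence result for the penalty path [10].

**Lemma 3.3.** *If $x^*$ is a nondegenerate solution, then B2 holds for some $T>0$.*

*Proof.* Let $\mathcal A$ be the active set, $\Lambda(0)=|\lambda^*|$ and $\omega(0)=\lambda^*/|\lambda^*|$. A vector $(z,\sigma,l)$ in the kernel of the Jacobian of $\Phi_0$ satisfies

$$Hz+C'^T(\Lambda\sigma+l\omega)=0,\qquad C'z=0,\qquad\omega\cdot\sigma=0.$$

The second-order condition gives $z=0$. Linear independence then gives $l=0$ and $\sigma=0$. So there is a locally unique curve of zeros of $\Phi_t$, with the required signs for small $t$.

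Let $y_t$ attain $v(t)$. By B1 and uniqueness, $y_t\to x^*$ as $t\downarrow0$. For small $t$ we have $\nabla f(y_t)\neq0$, so $g(y_t)=t$. Also $\nabla g(y_t)=C'(y_t)^Tu(y_t)\ne0$. Hence

$$\nabla f(y_t)+\Lambda_tC'(y_t)^Tu(y_t)=0\quad\text{for some }\Lambda_t\ge0.$$

Linear independence gives $\Lambda_tu(y_t)\to\lambda^*$. By strict complementarity, $C(y_t)=t\,u(y_t)$ for small $t$. Thus $(y_t,u(y_t),\Lambda_t)$ is the zero of $\Phi_t$ found above. ∎

We next put B3 in quantitative form. Under B2, let $\theta$ be the largest angle between $\tau(t)$ and $\nu(t)$ on $[0,T]$. By (3), $\theta<\pi/2$.

**Lemma 3.4.** *Under B2, assumption B3 is equivalent to the existence of $\gamma>0$ with the following property. Whenever $t\in[0,T]$ and $q\cdot\tau(t)\ge-\gamma|q|$, some $d\in D$ satisfies*

$$\nu(t)\cdot d\le-\gamma|d|,\qquad q\cdot d\le-\gamma|q||d|.\tag{5}$$

*If $\theta+2\beta_1<\pi/2$, then B3 holds, with a common $\gamma$, for all $D$ with $\beta(D)\le\beta_1$.*

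*Proof.* Assume B3, and let $|q|=1$ and $q\cdot\tau(t)\ge0$. For small $s>0$, the vector $-\tau-sq$ lies in $\mathcal K(t)$ and has a negative product with $q$. So some generator of $\mathcal K(t)$ has $q\cdot d<0$. The continuous function

$$(t,q)\mapsto\min_{d\in D}\ \max\{\nu(t)\cdot d,\ q\cdot d\}/|d|$$

is therefore negative on the compact set of such pairs. Compactness yields $\gamma$. The case $q=0$ follows from the case $q=\tau(t)$.

Conversely, if B3 fails at $t$, separation gives $q\ne0$ that is nonnegative on $\mathcal K(t)$ and has $q\cdot\tau(t)\ge0$. This rules out (5).

For the last claim, put $4\epsilon=\pi/2-\theta-2\beta_1$. If the angle between $q$ and $\tau$ is at most $\pi/2+2\epsilon$, then the angle between $q$ and $\nu$ is at most $\pi-2\beta_1-2\epsilon$. Choose $d$ within angle $\beta_1$ of the bisector of $-q$ and $-\nu$. It is within angle $\pi/2-\epsilon$ of both. So $\gamma=\sin\epsilon\cdot\min_t\min\{1,|\nu(t)|,|\tau(t)|\}$ works. ∎

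On $\{0<g\le T\}$ the excess has gradient $\nabla e=\nabla f+\Lambda(g)\nabla g$. The next lemma shows that near the path this gradient is almost orthogonal to $\tau$, so that (5) applies to it. The estimates are uniform as $t\downarrow0$, although the level sets of $g$ may then become arbitrarily curved.

**Lemma 3.5.** *Under B2 there is $\mu>0$ with the following property. For every $\epsilon>0$ there is $\eta>0$ such that, if $t=g(x)\in(0,T]$ and $e(x)\le\eta t$, then*

$$|x-\xi(t)|+|u(x)-\omega(t)|+|\nabla g(x)-\nu(t)|\le\epsilon,$$

$$|\nabla e(x)\cdot\tau(t)|\le\epsilon|\nabla e(x)|,\qquad|\nabla e(x)|\ge\mu\sqrt{e(x)}.$$

*Proof.* Write $z=x-\xi(t)$, $\sigma=u(x)-\omega(t)$ and $q=\nabla e(x)$.

We first show that $z\to0$ and $\sigma\to0$ along any sequence with $e(x)/t\to0$. We may assume that $t\to\bar t$. By B1 and uniqueness, $x\to\xi(\bar t)$. If $\bar t>0$, the continuity of $u$ gives $\sigma\to0$.

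Suppose that $\bar t=0$. Since $H(0)$ is positive definite on $\ker C'(x^*)$, the matrix $H(0)+2mC'(x^*)^TC'(x^*)$ is positive definite for large $m$. Consequently

$$f+\lambda^*\cdot C+m|C|^2\ge f^*\quad\text{near }x^*.$$

Near $x^*$ the residual $r$ is supported in $\mathcal A$. Write $C=r-b$, where $b_j=\max(-c_j,0)$ for inequalities and $b_j=0$ for equalities. Then $|C|^2=t^2+|b|^2$, and strict complementarity gives $\lambda^*\cdot b\ge m|b|^2$ near $x^*$. Hence

$$f(x)\ge f^*-\Lambda(0)\,t\,\omega(0)\cdot u(x)-mt^2.$$

Since $v(t)=f^*-\Lambda(0)t+O(t^2)$, we obtain $\Lambda(0)(1-\omega(0)\cdot u(x))\le e(x)/t+O(t)$. Thus $\sigma\to0$ in this case too. As $\nabla g=\sum_ju_j\nabla c_j$, the first estimate follows.

Now let $z$ and $\sigma$ be small. All error terms below are uniform in $t$. The sign conditions in B2 give $C(x)=t\,u(x)$, and so

$$\Phi_t(x,u(x),\Lambda(t))=(q,0,0).$$

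The Jacobians along the path have uniformly bounded inverses. Therefore $|z|+|\sigma|=O(|q|)$.

Both $u(x)$ and $\omega(t)$ are unit vectors, so $\omega\cdot\sigma=-|\sigma|^2/2$. The function $f+\Lambda(t)\omega(t)\cdot C$ is stationary at $\xi(t)$, and $C(x)-C(\xi(t))=t\sigma$. Hence

$$e(x)=O(|z|^2)-\Lambda t\,\omega\cdot\sigma=O(|z|^2+|\sigma|^2)=O(|q|^2).$$

This is the third estimate.

Finally, with $C'=C'(\xi(t))$, Taylor expansion gives

$$q=Hz+\Lambda C'^T\sigma+o(|z|+|\sigma|),\qquad C'z=t\sigma+O(|z|^2).$$

By (3),

$$\begin{aligned}\tau\cdot(Hz+\Lambda C'^T\sigma)&=-t(\Lambda\omega)'\cdot\sigma+\Lambda(\omega+t\omega')\cdot\sigma+O(|z|^2)\\&=(\Lambda-t\Lambda')\,\omega\cdot\sigma+O(|z|^2)=O(|z|^2+|\sigma|^2).\end{aligned}$$

Thus $q\cdot\tau=o(|q|)$, which is the second estimate. ∎

### 3.4 A regular path: results for $f$ and $h$

Put $\varepsilon_\Delta=\Delta$ if $\mathcal A$ has one element, and $\varepsilon_\Delta=\Delta\log(1/\Delta)$ otherwise. We write $s^+=\max(s,0)$.

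**Theorem 3.6.** *Let B1, B2 and B3 hold. There are positive constants $\kappa$, $M$ and $\bar\Delta$, where $\kappa$ depends on $D$ only through $\gamma$, with the following property. Suppose that*

$$t_0\le T,\qquad e(x_0)\le\kappa^2t_0^2,\qquad\Delta\le\bar\Delta,$$

*and put $t_*=t_0-\sqrt{e(x_0)}/\kappa$. Then:*

1. *The sweep has an incumbent $x_K$ with $g(x_K)\le M\varepsilon_\Delta$ and $|f(x_K)-f^*|\le M\varepsilon_\Delta$.*
2. *For all $k\le K$, $\ e(x_k)\le\kappa^2((t_k-t_*)^+)^2+M\varepsilon_\Delta$.*
3. *For every $t\in[M\varepsilon_\Delta,t_*]$, some incumbent has $g\le t$ and $f\le v(t)+M\varepsilon_\Delta$.*
4. *If $\mathcal A$ consists of one inequality, the sweep ends by finding a feasible point, and every feasible point that it finds has $f\le f^*+M\Delta$.*

By B1 and uniqueness, a small excess forces a point to be close to the path. So statement 2 says that the incumbent has joined the path once its violation has fallen to $t_*$. If $t_*>0$, this happens before feasibility, at a level that does not depend on $\Delta$.

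*Proof.* **Constants.** Let $N$ be a compact convex set containing all points within distance $1$ of $\{g\le T,\ f\le f^*+1\}$. Let $L\ge1$ be a Lipschitz constant for $f$ and $r$ on $N$, and put $\delta=L\Delta\bar d$.

Choose $\epsilon\le\min\{\gamma/4,1\}$ so small that the constraints outside $\mathcal A$ hold strictly within distance $2\epsilon$ of the path. Take $\eta$ from Lemma 3.5, and choose $\kappa>0$ with

$$2\kappa L\le\gamma\mu,\qquad2\kappa^2T\le\eta,\qquad2\kappa^2T\le\min_{[0,T]}\Lambda.$$

Let $w(t)=1$ if $\mathcal A$ has one element, and $w(t)=1/t$ otherwise. Consider a segment in $N$, within distance $2\epsilon$ of the path, on which $g\ge t/2$ for some $t\in(0,T]$. There is a constant $M_1$ such that $\nabla g$ is $M_1w(t)$-Lipschitz on any such segment, and so is $\nabla e$ if also $g\le T$ on it. Indeed, $u=r/|r|$ is $O(1/t)$-Lipschitz there, and it is constant when $\mathcal A$ has one element.

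Define

$$\rho(t)=\kappa(t-t_*)^+,\qquad B(t)=\frac{2M_1\bar d}{\gamma}\,\Delta\int_t^Tw(s)\,ds.$$

Let $a=M_2\varepsilon_\Delta$. For a large enough constant $M_2$ and all small $\Delta$,

$$2\delta\le a<T,\qquad\delta\le\epsilon,\qquad M_1w(a)\Delta\bar d\le\gamma/4,\qquad B(a)\le\eta a/2.$$

Also $B(a-\delta)=O(\varepsilon_\Delta)$. If $t_0\le a$, statements 1 to 3 are immediate with $K=0$, so assume that $t_0>a$.

Put $\psi=v+\rho^2+B$ on $[a-\delta,T]$, and extend it by constants. It is nonincreasing because $\psi'\le-\Lambda+2\kappa^2T\le0$. For small $\Delta$ we have $\psi\le f^*+1$. Finally, $x_0\in S$ because $e(x_0)=\rho(t_0)^2$.

**One poll step.** Let $x\in S$ have $t=g(x)>a$. Then

$$e(x)\le\rho(t)^2+B(t)\le\kappa^2Tt+B(a)\le\eta t,$$

so Lemma 3.5 applies. Choose $d$ as in (5) for $q=\nabla e(x)$, and put $y=x+\Delta d$, $s=\Delta|d|$ and $t'=g(y)$.

On the segment $[x,y]$ we have $g\ge t/2$ and $|\nabla g-\nu(t)|\le\gamma/2$. Hence $g$ decreases along it, and

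$$t-Ls\le t'\le t-\gamma s/2,\qquad e(y)\le e(x)-\gamma\mu s\sqrt{e(x)}+M_1w(t)s^2.\tag{6}$$

Write $\rho=\rho(t)$. We claim that

$$e(x)-\gamma\mu s\sqrt{e(x)}\le(\rho^2-\gamma\mu s\rho)^++B(t).$$

If $e(x)\le\rho^2$, this follows from the convexity of $p\mapsto p-\gamma\mu s\sqrt p$ on $[0,\rho^2]$. If $e(x)>\rho^2$, it follows from $e(x)\le\rho^2+B(t)$ and $\sqrt{e(x)}>\rho$.

On the other hand, the bounds on $t'$ in (6) give

$$\rho(t')^2\ge(\rho^2-2\kappa Ls\rho)^+\ge(\rho^2-\gamma\mu s\rho)^+,\qquad B(t')\ge B(t)+M_1w(t)s^2.$$

Therefore $e(y)\le\rho(t')^2+B(t')$, that is, $y\in S$.

**Statements 1 to 3.** Theorem 3.1 applies. The incumbent $x_K$ lies in $\{g\le T,\ f\le f^*+1\}$, so it would have no feasible poll point if $t_K>a$. Thus $t_K\le a$. For $a\le t\le T$,

$$\psi(t-\delta)\le v(t)+\rho(t)^2+O(\varepsilon_\Delta).\tag{7}$$

By (4) and (7), $v(a)\le f(x_K)\le v(a)+\kappa^2a^2+O(\varepsilon_\Delta)$. This gives statement 1, and statement 2 for $k=K$.

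For $1\le k<K$, statement 2 follows from $f(x_k)\le\psi(t_k-\delta)$ and (7). For $k=0$ it holds by the definition of $t_*$.

For statement 3, take the first $k$ with $t_k\le t$. If $k\ge1$, then $f(x_k)\le\psi(t-\delta)$, and (7) applies with $\rho(t)=0$. If $k=0$, then $t=t_*=t_0$ and $e(x_0)=0$.

**Statement 4.** Let $c$ be the active constraint. We have $t_K\le a=O(\Delta)$ and $f(x_K)\le f^*+M_3\Delta$ for a constant $M_3$. Apply Theorem 3.1 again from iteration $K$, with threshold $0$ and

$$\psi(t)=f^*+M_3\Delta+(2L/\gamma)(a-t).$$

The new set $S$ contains $x_K$ and shrinks to $x^*$ as $\Delta\to0$.

Choose $d$ with $\nabla c(x^*)\cdot d\le-\gamma|d|$. For small $\Delta$, a step $\Delta d$ from a point of $S$ lowers $c$ by at least $\gamma\Delta|d|/2$. It raises $f$ by at most $L\Delta|d|$, and leaves the other constraints satisfied. So it ends in $\Omega$ or in $S$.

Since all $t_k$ are positive, the sweep must find a feasible point. It does so by polling around an incumbent with $f\le\psi(-\delta)=f^*+O(\Delta)$. ∎

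Statement 3 gives a precise meaning to the sensitivity information mentioned in [5].

**Corollary 3.7.** *In Theorem 3.6, fix $x_0$ with $t_*>0$. Let $\varphi(t)$ be the least objective value of an incumbent of the sweep with $g\le t$. Put $s=\sqrt{\varepsilon_\Delta}$, and let the incumbent $\hat x$ attain $\varphi(s)$. Then, as $\Delta\to0$,*

$$\frac{\varphi(s)-\varphi(2s)}{s}\,u(\hat x)\longrightarrow\lambda^*.$$

*Proof.* At $s$ and $2s$ we have $v\le\varphi\le v+Ms^2$. So the quotient tends to $-v'(0)=|\lambda^*|$. The same bound gives $e(\hat x)=O(s^2)$ and $g(\hat x)=s-O(s^2)$. Lemma 3.5 then gives $u(\hat x)\to\omega(0)$. ∎

For convex problems, the starting point need not be near the path, and regularity is only needed at the solution.

**Theorem 3.8.** *Suppose that (1) is convex, satisfies B1 and has a nondegenerate solution, and that $f(x_0)<f^*$. There is $\bar\beta>0$ such that, for every $D$ with $\beta(D)\le\bar\beta$, statements 1 and 4 of Theorem 3.6 hold for some $M$ and all small $\Delta$.*

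*Proof.* Take $T$ from Lemma 3.3 and $\beta_1$ from Lemma 3.4. One constant $\kappa$ serves for all $D$ with $\beta(D)\le\beta_1$. Fix $\bar t\in(0,T/2)$ with $v(\bar t)\ge f(x_0)$.

Let $0<\epsilon<T/2$. If $\beta(D)$ and then $\Delta$ are small enough, Theorem 3.2 gives an incumbent $x_k$ with $t_k\le\bar t+\epsilon$ and $f(x_k)\le v(\bar t)+\epsilon$. Since $v'=-\Lambda$,

$$e(x_k)\le(1+\max\Lambda)\epsilon,\qquad t_k\ge\bar t-\epsilon/\min\Lambda.$$

For a suitable $\epsilon$ independent of $D$, these bounds imply $e(x_k)\le\kappa^2t_k^2$. Apply Theorem 3.6 from iteration $k$. ∎

### 3.5 When the cone condition fails

Let $\bar{\mathcal K}(t)=\operatorname{cone}\{d\in D:\nu(t)\cdot d\le0\}$. It equals $\mathcal K(t)$ unless some direction is orthogonal to $\nu(t)$. The next theorem is thus a converse to Theorem 3.6, apart from boundary cases.

**Theorem 3.9.** *Let B1 and B2 hold, and start the sweep on the path, with $V_0=\{\xi(t_0)\}$ and $0<t_0\le T$.*

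1. *Suppose that $-\tau(\bar t)\notin\bar{\mathcal K}(\bar t)$ for some $\bar t\in(0,t_0)$. Then there is $\epsilon>0$ such that, for all small $\Delta$, some incumbent has $|x_k-\xi(t_k)|>\epsilon$.*
2. *Suppose that $\mathcal A$ consists of one inequality, $\nu(0)\cdot d\ne0$ for all $d\in D$, and $-\tau(0)\notin\bar{\mathcal K}(0)$. Then for every small $t_0$ there is $\epsilon>0$ such that, for all small $\Delta$, the sweep finds a feasible point, and every feasible point that it finds has $f\ge f^*+\epsilon$.*

*Proof.* Every incumbent other than $x_0$ was first evaluated in a poll around an earlier incumbent. So it is joined to $x_0$ by a *chain* of incumbents, with steps in $\Delta D$, along which $g$ does not increase.

Put $\bar t=0$ in the second case, and let $D^-=\{d\in D:\nu(\bar t)\cdot d\le0\}$. Separation gives a unit vector $p$ with $p\cdot d\ge0$ on $D^-$ and $p\cdot\tau(\bar t)>0$.

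For the first statement, choose an open ball $N$ around $\xi(\bar t)$ on which $g>0$ and $\nabla g\cdot d>0$ for all $d\in D\setminus D^-$. Choose an interval $[t_-,t_+]\subset(0,t_0)$ around $\bar t$ with $\xi([t_-,t_+])\subset N$ and

$$m=p\cdot(\xi(t_+)-\xi(t_-))>0.$$

Take $\epsilon<m/3$ so small that the $2\epsilon$-neighborhood of $\xi([t_-,t_+])$ lies in $N$, and $\nabla g\ne0$ on the compact set

$$W=\{x:t_-\le g(x)\le t_0,\ |x-\xi(g(x))|\le\epsilon\}.$$

Suppose that $|x_k-\xi(t_k)|\le\epsilon$ for all incumbents. For small $\Delta$, each point of $W$ has a poll point with smaller $g$, and no feasible poll point. So the sweep cannot end in $W$, and there is a first incumbent $y$ with $g(y)<t_-$.

On the chain leading to $y$, let $y'$ be the first point with $g(y')\le t_+$. All steps from $y'$ to $y$ lie in $N$ and do not increase $g$. They therefore use directions in $D^-$, so $p\cdot y\ge p\cdot y'$. But $g(y')=t_+-O(\Delta)$ and $g(y)=t_--O(\Delta)$, which gives

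$$p\cdot(y'-y)\ge m-2\epsilon-O(\Delta)>0.$$

This is a contradiction.

For the second statement, let $c$ be the active constraint. Choose a closed ball $N$ around $x^*$ on which the other constraints hold strictly, and on which $|\nabla c\cdot d|\ge\gamma_0|d|$ for all $d\in D$ and some $\gamma_0>0$. A step in $N$ that does not increase $c$ uses a direction in $D^-$, and lowers $c$ by at least $\gamma_0$ times its length.

By induction along chains, if $t_0$ and $\Delta$ are small, every chain has length at most $t_0/\gamma_0$ and stays in the ball of half the radius. Each incumbent then has a poll point with smaller $c$. So the sweep is finite, has no unsuccessful iteration, and ends by finding a feasible point.

Every feasible point that it finds lies in the compact set $\Omega\cap N\cap\{y:p\cdot y\ge p\cdot x_0\}$. For small $t_0$ this set excludes $x^*$, because $p\cdot(x_0-x^*)=t_0\,p\cdot\tau(0)+o(t_0)>0$. The minimum of $f$ over it therefore exceeds $f^*$. ∎

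With one active constraint, the two theorems identify how fine the directions must be.

**Corollary 3.10.** *Let B2 hold with one active constraint. Suppose that $H(t)$ is positive definite with condition number at most $\chi$ on $[0,T]$. If $\tan\beta(D)<\chi^{-1/2}$, then B3 holds.*

*Conversely, if $n=2$ and $\tan\beta(D)>\chi^{-1/2}$, then the second statement of Theorem 3.9 applies to some problem with one linear inequality and a convex quadratic objective of condition number $\chi$.*

*Proof.* Since $\omega$ is constant, (3) shows that $\tau$ is a positive multiple of $H^{-1}\nu$. We use the Kantorovich–Wielandt inequality [14]: if $A$ is positive definite with condition number $\chi$, the largest angle between $z$ and $Az$ is

$$\theta_\chi=\arccos\frac{2\sqrt\chi}{1+\chi}=\frac\pi2-2\arctan\chi^{-1/2}.$$

The first claim now follows from Lemma 3.4.

In the plane, two consecutive directions of $D$ have polar angles $0$ and $2\beta$, after a rotation. Choose $\zeta>0$ with $\zeta+\pi/2-\theta_\chi<2\beta$. Let $-\nu$ have polar angle $\zeta+\pi/2$, with $\zeta$ adjusted so that no direction is orthogonal to $\nu$. Orient a matrix $H$ of condition number $\chi$ so that $-H^{-1}\nu$ has polar angle $\zeta+\pi/2-\theta_\chi$.

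The problem $\min\{\frac12x^THx:1+\nu\cdot x\le0\}$ satisfies B1, and B2 for any $T<1$. Its cone $\bar{\mathcal K}(0)$ lies in the sector of polar angles $[2\beta,\zeta+\pi]$, which does not contain $-\tau(0)$. ∎

### 3.6 A hierarchy of results

Under B1, the behavior of the sweep as $\Delta\to0$ may be summarized as follows.

- **-i-** If the problem is convex and $f(x_0)\le f^*$, then for small $\beta$ some incumbent has violation and objective gap at most $O(\sin\beta+\Delta)$.
- **-ii-** In addition to -i-, if the solution is nondegenerate, $f(x_0)<f^*$ and $\beta$ is below a fixed threshold, both bounds improve to $O(\varepsilon_\Delta)$.
- **-iii-** Without convexity, the same bounds hold under B2 and B3 when $t_0\le T$ and $e(x_0)\le\kappa^2t_0^2$. The incumbents then trace the trade-off curve below $t_*$, down to violation $O(\varepsilon_\Delta)$.
- **-iv-** In addition to -ii- or -iii-, if the active set is a single inequality, the first feasible point is optimal to within $O(\Delta)$.
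- **-v-** Under B2, if $-\tau$ leaves $\bar{\mathcal K}$ at a level in $(0,t_0)$, a sweep started on the path departs from it.

## 4 Examples

### 4.1 Coordinate directions

For $D=\{\pm e_1,\dots,\pm e_n\}$, assumption B3 reads $\nu_i(t)\tau_i(t)>0$ for all $i$ and $t$. This case matters because LTMADS with a maximal positive basis polls exactly these directions on its initial mesh, which it never coarsens [4].

Consider $f(x)=x_1^2+x_1x_2+\frac12x_2^2$ with the constraint $1+\nu\cdot x\le0$. For $\nu=(3,2)$, the tangent is a positive multiple of $(1,1)$, so Theorem 3.6 applies.

For $\nu=(1,2)$, the tangent is a positive multiple of $(-1,3)$, and B3 fails. The solution is $(1,-3)/5$, with $f^*=1/10$. A sweep started at the origin can never increase $x_1$ along a chain. Its first feasible point therefore has $x_1\le0$, and hence $f\ge1/8$, for every $\Delta$.

### 4.2 Linear optimization on a ball

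The first test problem of [5] minimizes $\sum_ix_i$ subject to $|x|^2\le3n$. Its path is $\xi(t)=-\sqrt{3+t/n}\,(1,\dots,1)$. So B2 and B3 hold for coordinate directions, for every $n$ and $T$, and Theorem 3.6 applies to starting points near this path.

The ball also separates the progressive barrier from a two-phase method. Fix $x_0$ outside the unit ball in dimension $n\ge2$. Choose distinct unit vectors $p_1,p_2$ with $p_i\cdot x_0<-1$. By Theorem 3.8, for one sufficiently fine $D$, the first feasible point for the objective $p_i\cdot x$ tends to the solution $-p_i$ as $\Delta\to0$. A deterministic first phase that ignores $f$ returns the same point for both objectives.

The hypothesis $f(x_0)<f^*$ cannot simply be dropped from Theorem 3.8. Minimize the last coordinate on the unit ball, starting from $2e_n$. Use complete polls and directions of equal length, one of them along $-e_n$. Such lattice sets exist with arbitrarily small $\beta$, since rational points are dense in the sphere. The incumbent descends the axis, and the first feasible point tends to the maximizer.

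### 4.3 A non-convex problem solved by its first feasible point

The second test problem of [5] minimizes the last coordinate subject to

$$c_1(x)=\sum_i(x_i-1)^2-n^2\le0,\qquad c_2(x)=n^2-\sum_i(x_i+1)^2\le0.$$

Its solution $(1,\dots,1,1-n)$ is degenerate, so Theorem 3.6 does not apply. The sweep can be analyzed directly. In this subsection, subscripts on $x$ denote coordinates.

**Proposition 4.1.** *Let $n\ge2$ and $\Delta=1$, and use coordinate directions. Started from the single point $(n,0,\dots,0,-n)$, the sweep finds the global solution as its first feasible point.*

*Proof.* On the plane $x_n=-n$ we have $c_1\ge2n+1$ and $c_2\le2n-1$. A step $-e_n$ from this plane raises $c_1$ by $2n+3$, and so raises $h$. A step $+e_n$ raises $f$, and it reaches a feasible point only from $p=(1,\dots,1,-n)$.

Let $x\ne p$ be an integer point of the plane. Suppose that $x_i\le0$ for some $i<n$. The step $+e_i$ lowers $c_1$ by $1-2x_i$ and changes $c_2$ by $-2x_i-3<1-2x_i$. By the bounds on $c_1$ and $c_2$, it lowers $h$.

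Otherwise $x_i\ge1$ for all $i<n$, and some $x_i\ge2$. The step $-e_i$ then lowers $c_1$ and keeps $c_2<0$.

So the iterations are dominating, and the incumbent stays in the plane, until it reaches $p$. This point is the unique minimizer of $h$ on the plane. The poll around it therefore continues until it evaluates $p+e_n$, which is the solution. ∎

For $n=50$ the optimal value is $-49$. The first feasible values reported in [5] from this starting point average $-46.0$ for the progressive barrier and $-22.2$ for the two-phase method. Those runs include a search step, so they are not instances of Definition 2.1.

## 5 Discussion

The barrier update of [5] steps through the stored violation values one at a time. Theorem 3.1 shows the effect of this rule: no useful stored point is skipped unless a better one replaces it. Under B2 and B3, the infeasible incumbent consequently follows the penalty path from nearby starts. This gives conditions under which the first feasible point is nearly optimal and the infeasible points reveal the multipliers. The proof relies on completing the poll when it has found only an improving point.

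The accuracy obtained here is set by the initial mesh size. We make no claim that later refinements improve an infeasible incumbent in the presence of equalities. Under the hypotheses of Theorem 3.6 or 3.8, however, repeating the sweep from $x_0$ with mesh sizes tending to zero gives points that converge to $x^*$, with one fixed finite set of directions.

We have not estimated the number of iterations in a sweep, nor determined whether the logarithm in $\varepsilon_\Delta$ is needed. Directions that are redrawn at each iteration also remain to be analyzed.
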